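# How large may the jumps be in Newton's method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein proved a Kantorovich theorem in which a constant $K$ controls the derivative along Newton steps only, under the condition $h=K\beta\eta\le 1/3$. We add to the map a nonsmooth term whose derivative has normalized bounded-variation norm at most $V$ on every segment. If the hypotheses hold on a ball of explicit radius in a Banach space, undamped Newton iteration converges to a root whenever
$$V<1,\qquad h\le h_*(1-\sqrt V)^3,\qquad h_*=(3-\sqrt5)/2=0.3819\ldots$$
With Goldstein's inequality imposed along the Newton sequence, the constant $h_*$ at $V=0$, the bound $V<1$ and the exponent $3$ are best possible. We give applications to linear inequalities and to complementarity problems with an H-matrix of positive diagonal.

---

Goldstein (1988, Theorem 1.0) revised Kantorovich's theorem so that the derivative need not be continuous. Let $\beta$ be the norm of the initial inverse, $\eta$ the length of the first step, and $K$ his substitute for the Lipschitz constant. He obtained quadratic convergence when $h=K\beta\eta\le1/3$. The jumps that this admits are small. Their relative size is at most $1/3$ on the first step, and it must decay doubly exponentially afterwards.

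Later theorems for nonsmooth equations allow jumps that persist. Qi and Sun (1993, Theorem 3.3) multiply a bound for the inverse by a bound for the linearization error, and require a product below $1$. Cibulka et al. (2018) strengthened their theorem, and Roubal (2026) gave a test of the same kind for the semismooth\* method. When a slope can drop from $1$ to $1-V$, the product is $V/(1-V)$, so this argument ends at $V=1/2$. The same number appears in the theorem of Barrios et al. (2016) on piecewise linear systems. Larger jumps can be treated under order and sign assumptions (Ortega and Rheinboldt, 1970). One can also leave the nonsmooth term out of the derivative (Zabrejko and Nguen, 1987), at the price of Newton's fast final convergence.

We shall show that, for jumps of bounded variation, Newton's method itself converges for all $V<1$, provided $h$ is small enough. At $V=1$ there may be no root. For $V>1/2$ both the steps and the residuals can grow, so we estimate the diameters of the tails of the sequence. This device comes from Ćirić's (1974) theorem on quasi-contractions. A summation by parts makes it available for Newton's method, and a comparison of successive tangent maps joins it to Goldstein's hypothesis.

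Theorem 1.0 contains Goldstein's convergence theorem as the case $V=0$, with $h_*$ in place of $1/3$. The recursion used in that case is his. He suggested looking for error bounds like those of Gragg and Tapia (1974), and we show that under hypothesis (1) below the recursion gives the optimal ones. Lemma 2.0 shows how to bound $V$, and Constructions 3.0–3.2 prove sharpness. Theorem 4.0 treats a smooth part with Lipschitz derivative, where we come within a factor $2$ of the threshold for existence of a root. Two applications follow.

We now fix notation. Let $E,F$ be real Banach spaces and $S\subset E$ a closed ball with centre $x_0$. Let $q:S\to F$ be given together with bounded linear operators $Q(x):E\to F$, $x\in S$, which serve as its derivative. Write
$$q_x(y)=q(x)+Q(x)(y-x).$$
The *tangent constant* $[q]$ is the least $V$ such that
$$\|q_x(y)-q_{x'}(y')\|\le V\operatorname{diam}\{x,x',y,y'\}\qquad(x,x'\in S;\ y,y'\in E).$$
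It is a seminorm in the pair $(q,Q)$. It bounds the Lipschitz constant of $q$ (take $y=x$, $y'=x'$) and every $\|Q(x)\|$ (take $x=x'=y'$). If $q$ is the integral of $Q$ along segments, Lemma 2.0 will show that $[q]$ is at most the largest bounded-variation norm of $Q$ on a segment.

Let $f=g+q$, where $g$ is Fréchet differentiable on an open set containing $S$. The Newton sequence is
$$x_{n+1}=x_n-D(x_n)^{-1}f(x_n),\qquad D=g'+Q.$$
We write $G_n=g'(x_n)$, $t^+=\max(t,0)$ and $\gamma=(\sqrt5-1)/2$. Thus $h_*=\gamma^2=1-\gamma$.

**THEOREM 1.0** Suppose that $G_0$ is invertible and $[G_0^{-1}q]\le V<1$, so that $x_1$ exists. Put $\beta=\|G_0^{-1}\|$ and $\eta=\|x_1-x_0\|$. Suppose that $K\ge0$ and
$$\|G_n^{-1}(g'(\xi)-G_n)\|\le K\|G_n^{-1}\|\,\|x_{n+1}-x_n\|,\qquad \xi\in[x_n,x_{n+1}],\tag{1}$$
whenever $x_0,\dots,x_{n+1}$ are defined and lie in $S$ and $G_n$ is invertible. Suppose that
$$h=K\beta\eta\le h_*(1-\sqrt V)^3.\tag{2}$$
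Define numbers $d_n$ as follows.

(a) If $V>0$, let $d_n=\eta\theta^n/(1-\theta)$ with $\theta=\max(\gamma,\sqrt V)$. When $K=0$ one may take $\theta=V$ instead.

(b) If $V=0$, let $d_n=\sum_{j\ge n}u_j$, where
$$h_0=h,\quad u_0=\eta,\quad h_{n+1}=\frac{h_n^2}{(1-h_n)^2},\quad u_{n+1}=\frac{h_nu_n}{1-h_n}.$$
In this case $d_n\le\eta\gamma^{n-2}(h/h_*)^{2^n-1}$.

If the radius of $S$ is at least $d_0$, then the Newton sequence is defined, remains in $S$, and converges to a root $x^*$ of $f$, with
$$\|x_n-x^*\|\le d_n.$$
If in case (a) we also have $q(x^*)-q_x(x^*)=O(\|x-x^*\|^2)$ as $x\to x^*$, then the convergence is R-quadratic.

**PROOF** We may assume $\eta>0$. Put $\kappa=K\beta$. Consider nonnegative sequences $u_n,d_n$ with $\kappa\sum_{j<n}u_j<1$ for all $n$, and set
$$\pi_n=\Big(1-\kappa\sum_{j<n}u_j\Big)^{-1}.$$
Call the sequences *admissible* if $u_0\ge\eta$, $d_0\ge\eta+d_1$, $\pi_nV<1$ for all $n$, and, for $0\le k<m$,
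$$\pi_{k+1}Vd_k+\kappa\pi_{k+1}u_k^2\le u_{k+1},\tag{3}$$
$$\pi_mVd_k+\kappa\sum_{j=k}^{m-1}\pi_{j+1}u_j^2\le d_{k+1}.\tag{4}$$
We first show that admissible sequences majorize the iteration when $S$ has radius at least $d_0$. The assertion, to be proved by induction on $m$, is that $x_0,\dots,x_m$ exist and
$$\|x_{j+1}-x_j\|\le u_j\quad(j<m),\qquad \operatorname{diam}\{x_k,\dots,x_m\}\le d_k\quad(k\le m).\tag{5}$$
This is clear for $m=1$. Assume it for some $m\ge1$. Then $x_0,\dots,x_m\in S$.

*The inverses.* Put $h_j=\kappa\pi_ju_j$, so that $1-h_j=\pi_j/\pi_{j+1}>0$. Suppose $j<m$ and $\|G_j^{-1}G_0\|\le\pi_j$, as is true for $j=0$. Then $\|G_j^{-1}\|\le\beta\pi_j$, and the right side of (1) is at most $h_j$. Hence $G_{j+1}$ is invertible and $\|G_{j+1}^{-1}G_j\|\le\pi_{j+1}/\pi_j$. It follows that, for all $j<m$ and $\xi\in[x_j,x_{j+1}]$,
$$\|G_{j+1}^{-1}G_0\|\le\pi_{j+1},\qquad \|G_{j+1}^{-1}(g'(\xi)-G_j)\|\le\kappa\pi_{j+1}u_j,\qquad \|G_{j+1}\|\le(1+h_j)\|G_j\|.\tag{6}$$
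Since $\|G_m^{-1}Q(x_m)\|\le\pi_mV<1$, the point $x_{m+1}$ exists. We do not yet know that it lies in $S$.

*The tangent maps.* For $j\le m$ let $g_j(y)=g(x_j)+G_j(y-x_j)$ and $q_j=q_{x_j}$. Newton's equation reads
$$g_j(x_{j+1})+q_j(x_{j+1})=0.$$
For $j<m$ put $r_j=g(x_{j+1})-g_j(x_{j+1})$. Then
$$g_{j+1}(y)-g_j(y)=r_j+(G_{j+1}-G_j)(y-x_{j+1}).\tag{7}$$
The mean value inequality and (6) give $\|G_{j+1}^{-1}r_j\|\le\kappa\pi_{j+1}u_j^2$.

Let $\Delta_k=\operatorname{diam}\{x_k,\dots,x_{m+1}\}$, and introduce the auxiliary points
$$z_j=x_{j+1}+G_j^{-1}\big(q_j(x_{j+1})-q_m(x_{m+1})\big),\qquad j\le m.$$
Then $z_m=x_{m+1}$, and the definition of the tangent constant gives
$$\|z_j-x_{j+1}\|\le\pi_jV\Delta_k\qquad(k\le j\le m).$$
By Newton's equation, $g_j(z_j)=-q_m(x_{m+1})$, which does not depend on $j$. Therefore
$$G_{j+1}(z_{j+1}-z_j)=g_j(z_j)-g_{j+1}(z_j).$$
Apply (7) and the identity $\kappa u_j\pi_j\pi_{j+1}=\pi_{j+1}-\pi_j$. For $k\le j<m$ we get
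$$\|z_{j+1}-z_j\|\le\kappa\pi_{j+1}u_j^2+(\pi_{j+1}-\pi_j)V\Delta_k.$$
Summing over $j$ and adding the bound for $\|z_k-x_{k+1}\|$, we obtain
$$\|x_{m+1}-x_{k+1}\|\le\pi_mV\Delta_k+\kappa\sum_{j=k}^{m-1}\pi_{j+1}u_j^2\qquad(k<m).\tag{8}$$

*The diameters.* The right side of (8) is nonincreasing in $k$. It therefore bounds the distance from $x_{m+1}$ to each of $x_{k+1},\dots,x_m$. The distances among those points are at most $d_{k+1}$, by (5). Together with (4), this yields
$$(\Delta_{k+1}-d_{k+1})^+\le\pi_mV(\Delta_k-d_k)^+\qquad(k<m).$$
Also $\Delta_0\le\eta+\Delta_1$, so
$$(\Delta_0-d_0)^+\le(\Delta_1-d_1)^+\le\pi_mV(\Delta_0-d_0)^+.$$
As $\pi_mV<1$, we conclude that $\Delta_0\le d_0$, and then that $\Delta_k\le d_k$ for every $k$. Now (8) with $k=m-1$ and (3) give $\|x_{m+1}-x_m\|\le u_m$. This proves (5) for all $m$.

*Admissible sequences for $V=0$.* Take the sequences in (b). Induction shows that $1/\pi_n=\prod_{j<n}(1-h_j)$, that the two definitions of $h_n$ agree, and that $u_{n+1}=\kappa\pi_{n+1}u_n^2$. Since $(1-h_*)^2=h_*$, the same induction gives
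$$h_n\le h_*(h/h_*)^{2^n},\qquad u_{n+1}\le\gamma\,(h_n/h_*)\,u_n.$$
Admissibility and the stated bound on $d_n$ follow.

*Admissible sequences for $V>0$.* Take $d_n=\eta\theta^n/(1-\theta)$ and $u_n=\sigma d_n$ with $\sigma\ge1-\theta$. Then $u_0\ge\eta$ and $d_0=\eta+d_1$. Put
$$b=\kappa u_0=\frac{\sigma h}{1-\theta},\qquad\Lambda=\frac b{1-\theta},\qquad a=\frac b{1-b},\qquad X=\frac V{1-\Lambda}.$$
Suppose $\Lambda<1$. From $1/\pi_n=1-\Lambda+\Lambda\theta^n$ we get $\pi_nV\le X$ and $1/\pi_{j+1}\ge\theta^j(1-b)$. The latter gives $\kappa\pi_{j+1}u_j\le a$. So the sequences are admissible if
$$a+\frac X\sigma\le\theta,\qquad X+\frac{a\sigma}{1-\theta}\le\theta.\tag{9}$$
For $K=0$ these hold with $\theta=V$ and $\sigma=1$. In general, enlarge $K$ until (2) is an equality, and write $v=\sqrt V$, $w=1-v$. Thus $h=\gamma^2w^3$.

If $v\ge\gamma$, take $\theta=v$ and $\sigma=1$. Then $b=\gamma^2w^2$, $\Lambda=\gamma^2w$, and
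$$\theta-X=\frac{\gamma vw}{1-\gamma^2w}\ge\frac{\gamma^2w}{1-\gamma^2w^2}=\frac aw\ge a.$$
This gives both parts of (9).

If $v<\gamma$, then $\gamma^2<w<1$. Take $\theta=\gamma$ and $\sigma=\gamma^2/w$. Then
$$b=\gamma^2w^2,\qquad\Lambda=w^2,\qquad X=\frac{1-w}{1+w},\qquad\gamma-a=\frac{\gamma(1-w^2)}{1-\gamma^2w^2}.$$
The first part of (9) becomes $w(1-\gamma^2w^2)\le\gamma^3(1+w)^2$. It holds because $1-\gamma^2w^2\le1-\gamma^6=4\gamma^3$ and $4w\le(1+w)^2$. The second part becomes
$$\frac{1-w}{1+w}+\frac{\gamma^2w}{1-\gamma^2w^2}\le\gamma.$$
The left side is convex on $[\gamma^2,1]$. It equals $\gamma$ at $w=1$, and it equals $\gamma\big((1+\gamma^2)^{-1}+\tfrac14\big)<\gamma$ at $w=\gamma^2$. Hence (9) holds.

*The limit.* By (5), $x_n$ converges to some $x^*\in S$ and $\|x_n-x^*\|\le d_n$. By (6),
$$\|f(x_n)\|\le\|D(x_n)\|u_n\le\|G_0\|\Big(V+\prod_{j<n}(1+h_j)\Big)u_n.$$
In case (a) the product is at most $\pi_n\le(1-\Lambda)^{-1}$. In case (b) the right side is at most $\|G_0\|\eta\,(\gamma+\gamma^3)^n$, and $\gamma+\gamma^3<1$. In both cases $f(x_n)\to0$. Since $f$ is continuous, $f(x^*)=0$.

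*The last assertion.* In case (a) the operators $G_n$, $G_n^{-1}$ and $D(x_n)^{-1}$ are uniformly bounded. Put $\eta_j=\|x_{j+1}-x_j\|$ and $s_n=\sum_{j\ge n}\eta_j$, so that $\|x_n-x^*\|\le s_n=O(\theta^n)$. By (1) and (7), there is a constant $C$ with
$$\|g_{j+1}(x^*)-g_j(x^*)\|\le C\eta_js_j.$$
Since $g_j(x^*)\to g(x^*)$, summation gives $\|g(x^*)-g_n(x^*)\|\le Cs_n^2$. Now
$$D(x_n)(x^*-x_{n+1})=\big(g_n(x^*)-g(x^*)\big)+\big(q_n(x^*)-q(x^*)\big),$$
so $\|x_{n+1}-x^*\|\le C's_n^2$ for large $n$. Consequently
$$s_{n+1}\le2C'\sum_{j\ge n}s_j^2\le2C's_n\sum_{j\ge n}s_j.$$
The last sum tends to $0$. Thus eventually $s_{n+1}\le s_n/2$, and then $s_{n+1}\le4C's_n^2$. ∎

**REMARK 1.1** Take $q=0$ and $h=1/3$. Then $d_0=1.6878\ldots\eta$ and $\pi_n<2.3$. The induction thus keeps the iterates in the set over which Goldstein takes the supremum defining $K$, so his hypothesis implies (1). Here we read his statement as its proof requires: the segment is the closed one from a point to its Newton successor, and the printed radius $1.68\eta$ is rounded up to $1.69\eta$.

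**REMARK 1.2** The extra hypothesis for quadratic convergence in case (a) is the usual strong semismoothness estimate at the root. It holds for finite sums of terms $c\,\ell(x)^+$, with $c\in F$ and $\ell$ continuous and affine, even when the root lies on a kink.

We turn to the estimation of tangent constants.

**LEMMA 2.0** Fix $x,x'\in S$ and $\varphi\in F^*$. For $0\le t\le1$ let $P(t)=\varphi\circ Q(x'+t(x-x'))\in E^*$. Suppose that $P$ has finite total variation and that
$$\varphi(q(x)-q(x'))=\int_0^1P(t)(x-x')\,dt.$$
Then, for all $y,y'\in E$,
$$|\varphi(q_x(y)-q_{x'}(y'))|\le\Big(\inf_t\|P(t)\|+\operatorname{Var}P\Big)\operatorname{diam}\{x,x',y,y'\}.$$

**PROOF** Fix $\tau\in[0,1]$ and a partition $0=t_0<\dots<t_N=1$ with $t_p=\tau$. Put $P_i=P(t_i)$ and $\xi_i=x'+t_i(x-x')$. Comparing the coefficients of each $P_i$ gives
$$P_N(y-x)+\sum_{i=0}^{N-1}P_i(\xi_{i+1}-\xi_i)+P_0(x'-y')$$
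$$=P_p(y-y')+\sum_{i=1}^{p}(P_i-P_{i-1})(y'-\xi_i)+\sum_{i=p+1}^{N}(P_i-P_{i-1})(y-\xi_i).$$
Each vector on the right joins two points of the convex hull of $\{x,x',y,y'\}$. Hence the right side is at most $(\|P(\tau)\|+\operatorname{Var}P)\operatorname{diam}\{x,x',y,y'\}$ in absolute value. A function of bounded variation is Riemann integrable, so the left side tends to $\varphi(q_x(y)-q_{x'}(y'))$ as the mesh tends to $0$. Take the infimum over $\tau$. ∎

**REMARK 2.1** If $q$ is the integral of $Q$ along all segments $I\subset S$, then
$$[q]\le\sup_I\Big(\inf_I\|Q\|+\operatorname{Var}_IQ\Big).$$
Without a bound on the variation, the triangle inequality still gives $[q]\le3\sup\|Q\|$. The gain over tests based on oscillation comes from bounded variation, and we do not claim to contain those tests for arbitrary maps.

**REMARK 2.2** Let $\psi:\mathbb R\to\mathbb R$ be convex, nondecreasing and $1$-Lipschitz, with any choice of subgradients. The function $t^+$ is an example. On an interval, $\inf\psi'+\operatorname{Var}\psi'=\sup\psi'\le1$, so $[\psi]\le1$. Applying this to each coordinate, in the maximum norm, gives
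$$[\,z\mapsto B\psi(z)\,]\le\|B\|_\infty\tag{10}$$
for every matrix $B$. Thus Newton's method solves $z=c+B\psi(z)$ from every starting point when $\|B\|_\infty<1$, whatever the signs of the entries of $B$.

The next three constructions show which parts of Theorem 1.0 are sharp. In each of them $x_0=0$, $\beta=1$, $\eta>0$, and $f$ is defined on the whole space.

**CONSTRUCTION 3.0** *For $V=0$, the constant $h_*$ and the bounds $d_n$ are best possible, already on the line.*

Let $K>0$ and $0<\tau<1$. Choose a smooth nondecreasing $\chi$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with integral $\tau$. Put $f(x)=x-\eta$ for $x\le0$. Suppose $f$ has been defined up to $x_n$, with $f(x_n)<0<f'(x_n)$. Put
$$\eta_n=-f(x_n)/f'(x_n),\qquad k_n=K\eta_n/f'(x_n),$$
and continue $f$ by
$$f'(x_n+t\eta_n)=f'(x_n)\big(1-\min(k_n,1)\chi(t)\big),\qquad0\le t\le1.$$
Then (1) holds with $g=f$, and $f(x_{n+1})=\tau\min(k_n,1)f(x_n)<0$. We have $k_0=h$ and, as long as $k_n<1$,
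$$\eta_{n+1}=\frac{\tau k_n\eta_n}{1-k_n},\qquad k_{n+1}=\frac{\tau k_n^2}{(1-k_n)^2}.$$

Let $h>h_*$. If $h<1$, choose $\tau$ with $\tau h>(1-h)^2$, so that $k_n$ grows at least geometrically. In any case some $k_n$ is at least $1$, and then $f'(x_{n+1})=0$. Continue $f$ as a constant. The result is a smooth function without a root.

Let $h\le h_*$. Then $k_n\le h_n$ and $\eta_n\le u_n$, so $x_n$ increases to a limit $x^*$ and $f(x_n)\to0$. The slopes $f'(x_n)$ decrease to a limit, and an affine continuation makes $f$ a $C^1$ function. As $\tau\to1$, each $\eta_n$ tends to $u_n$. By dominated convergence, $x^*-x_n\to d_n$.

**CONSTRUCTION 3.1** *For $K=0$, the condition $V<1$ and the bound $\eta V^n/(1-V)$ are best possible.*

Let $N\ge2$. On $\mathbb R^{N+1}$ with the maximum norm, take
$$g(z)=(z_0-\eta,z_1,\dots,z_N),\qquad q(z)=-V(z_0^+,z_0^+,z_1^+,\dots,z_{N-1}^+).$$
Give $t^+$ the slope $0$ at $t=0$. By (10), $[q]\le V$. If $V=1$, the first equation has no solution.

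If $0<V<1$, put $\rho=\eta/(1-V)$. Direct substitution gives
$$x_1=(\eta,0,\dots,0),\qquad x_n=\rho\,(1,V,\dots,V^{n-1},0,\dots,0)\quad(2\le n\le N+1).$$
The unique root is $z^*=x_{N+1}$, and $\|x_n-z^*\|=\rho V^n$ for all $n\le N$.

Here both $\|x_2-x_1\|/\|x_1-x_0\|$ and $\|f(x_2)\|/\|f(x_1)\|$ equal $V/(1-V)$. For $V>1/2$, no test that forces the steps or the residuals to decrease in this norm can apply.

**CONSTRUCTION 3.2** *If $0<V<1$ and $h>(1-V)^3/V$, all hypotheses of Theorem 1.0 other than (2) can hold for a map without a root.*

Start from Construction 3.1, with $K=h/\eta$. The sums $\Sigma_N=\rho(V+\dots+V^N)$ tend to $\eta V/(1-V)^2$. We can therefore choose $N$ with $c=(1-V)/\Sigma_N<K$. Put $\varepsilon=(K-c)/2$. Add a coordinate $y$, and append to $g$ and $q$ the components
$$\big(1-c(z_1+\dots+z_N)\big)y-\varepsilon z_N^2\qquad\text{and}\qquad-Vy.$$
We still have $G_0=I$ and $[q]\le V$.

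Consider the old iterates $x_0,\dots,x_N$, with $y=0$. At these points $z_N=0$, so the tangent of the new component of $f$ is a positive multiple of $y$. The iterates are thus unchanged through $x_{N+1}$.

On each step at most one of $z_1,\dots,z_N$ changes. Hence
$$\|g'(\xi)-G_n\|\le(c+2\varepsilon)\|x_{n+1}-x_n\|$$
along the step, which gives (1). At $x_{N+1}$ the $y$-column of $D$ vanishes, and the sequence ends. A root would have $z=z^*$. But there the new component of $f$ equals $-\varepsilon\rho^2V^{2N}\ne0$ for every $y$.

**REMARK 3.3** For $0<V<1$, the largest bound that could replace the right side of (2) thus lies between $\frac{h_*}{8}(1-V)^3$ and $(1-V)^3/V$. We have not determined it exactly.

The sharpness statements concern hypothesis (1), which is imposed along the Newton sequence. In particular, the value $1/2$ stated without proof in Goldstein's Remark 1.1 cannot be obtained from (1). We make no optimality claim when the inequality is imposed on the Newton steps from every point of the ball.

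The third power arises because the Newton path may be about $(1-V)^{-1}$ times as long as its diameter, and (1) lets $g'$ drift along all of it. A Lipschitz condition prevents this.

**THEOREM 4.0** Suppose that $G_0$ is invertible, that $[G_0^{-1}q]\le V<1$, and that
$$\|G_0^{-1}(g'(x)-g'(y))\|\le L\|x-y\|\qquad(x,y\in S).$$
Put $\eta=\|x_1-x_0\|$. If
$$4L\eta\le(1-V)^2$$
and $S$ has radius at least $r=2\eta/(1-V)$, then the Newton sequence is defined, remains in $S$, and converges to a root $x^*$. Moreover $\|x_n-x^*\|\le r\theta^n$, where $\theta=1-(1-V)^2/4$. The factor $4$ in the hypothesis cannot be replaced by any number below $2$.

**PROOF** Put $\theta_0=(1+V)/2$. Then
$$\eta=(1-\theta_0)r,\qquad V+Lr\le\theta_0\le\theta,\qquad V+Lr+L\theta_0r\le\theta.$$
Let $p=G_0^{-1}(f-g_0)$, where $g_0$ is the tangent of $g$ at $x_0$, and give $p$ the derivative $G_0^{-1}(D-G_0)$. Newton's equations give
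$$x_{m+1}-x_{k+1}=p_{x_k}(x_{k+1})-p_{x_m}(x_{m+1}).$$
Apply Lemma 2.0 to the smooth part $G_0^{-1}(g-g_0)$ on the segment $[x_k,x_m]$, and use the tangent constant for the rest. With $\Delta_k$ as before, for $k<m$ and $x_k,x_m\in S$,
$$\|x_{m+1}-x_{k+1}\|\le\big(V+L\|x_k-x_0\|+L\|x_m-x_k\|\big)\Delta_k.\tag{11}$$

Suppose that $\{x_0,\dots,x_m\}$ has diameter at most $r$ and $\{x_1,\dots,x_m\}$ has diameter at most $\theta_0r$. This holds for $m=1$. Then $\|G_0^{-1}(D(x_m)-G_0)\|\le\theta_0<1$, so $x_{m+1}$ exists. The factor in (11) is at most $\theta_0$ for $k=0$ and at most $\theta$ for $k\ge1$. Therefore
$$\Delta_1\le\max(\theta_0r,\ \theta_0\Delta_0,\ \theta\Delta_1),$$
and the last entry may be dropped because $\theta<1$. With $\Delta_0\le\eta+\Delta_1$, this gives $\Delta_0\le r$ and $\Delta_1\le\theta_0r$. The induction is complete.

By (11), the diameter of each infinite tail is at most $\theta$ times that of the preceding tail. This proves convergence and the error bound. The operators $D(x_n)$ are bounded, so the limit is a root.

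For the final assertion take $f(x)=x-\eta-Lx^2/2-Vx^+$ and $x_0=0$, with slope $0$ for $x^+$ at $0$. This function has no root if $2L\eta>(1-V)^2$. ∎

We come to the problem that motivated Goldstein. Given inequalities $R_i(x)=a_i^Tx-b_i\le0$, he minimizes the penalty $\sum_i(R_i(x)^+)^2$. This amounts to solving
$$f(x)=\sum_ia_iR_i(x)^+=0,\qquad\text{with}\qquad D(x)=\sum_{R_i(x)>0}a_ia_i^T.$$
The following computable test shows when line searches can be discontinued. In it, $J$ is the set of inequalities whose status is allowed to change.

**CLAIM 5.0** Choose a set $J$ of indices, and let $I=\{i\notin J:R_i(x_0)>0\}$. Suppose that $H=\sum_{i\in I\cup J}a_ia_i^T$ is invertible and that
$$\sum_{i\in J}a_i^TH^{-1}a_i\le V,\qquad 0<V<1.$$
Use the norm $\|x\|=(x^THx)^{1/2}$, and let $\eta$ be the length of the first Newton step. Suppose that no hyperplane $R_i=0$ with $i\notin J$ meets the closed ball of radius $\eta/(1-V)$ about $x_0$. Then undamped Newton iteration reaches a minimizer $x^*$ of the penalty in finitely many steps, and $\|x_n-x^*\|\le\eta V^n/(1-V)$.

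**PROOF** On the ball, $f=g+q$ with
$$g=\sum_{i\in I\cup J}a_iR_i,\qquad q=\sum_{i\in J}a_i(-R_i)^+.$$
In $q$, give $t^+$ the slope $1$ at $0$, so that $g'+Q=D$. Here $g'=H$ and $K=0$. The vector $H^{-1}a_i$ and the functional $x\mapsto a_i^Tx$ both have norm $(a_i^TH^{-1}a_i)^{1/2}$. By Remark 2.2, $[H^{-1}q]\le V$. Theorem 1.0 gives a root $x^*$ and the error bound, and $x^*$ is a minimizer by convexity.

For large $n$, $R_i(x_n)$ has the sign of $R_i(x^*)$ whenever the latter is nonzero. The tangent of $f$ at $x_n$ then vanishes at $x^*$, so $x_{n+1}=x^*$. ∎

Finally, consider the complementarity problem in $\mathbb R^N$,
$$x\ge0,\qquad Mx+c\ge0,\qquad x^T(Mx+c)=0.$$
Suppose that the diagonal part $\Gamma$ of $M$ is positive, and put $B=I-\Gamma^{-1}M$. With $x=z^+$, the problem is equivalent to
$$f(z)=z-Bz^++\Gamma^{-1}c=0.$$
Newton's method for $f$, with slope $0$ at the kinks, is the primal-dual active set method. It converges globally for M-matrices and certain perturbations of them (Hintermüller, Ito and Kunisch, 2002), and under conditions of diagonal dominance type (Ito and Kunisch, 2007). It can cycle for P-matrices (Ben Gharbia and Gilbert, 2012).

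The matrix $M$ is an H-matrix precisely when $|B|=(|B_{ij}|)$ has spectral radius below $1$. We know of no earlier convergence proof for this whole class. The elimination argument used for the step count is borrowed from the analysis of policy iteration (Ye, 2011; Hansen, Miltersen and Zwick, 2013).

**CLAIM 5.1** Suppose that the spectral radius of $|B|$ is less than $V<1$. From any starting point, the method solves the problem in at most $NT+1$ steps, where
$$T=\Big\lceil\frac1{1-V}\ln\frac2{(1-V)^3}\Big\rceil.$$

**PROOF** The vector $\omega=(VI-|B|)^{-1}(1,\dots,1)^T$ is positive and satisfies $|B|\omega\le V\omega$. Positive rescaling of the coordinates commutes with the iteration, so we may assume $\|B\|_\infty\le V$. By the contraction principle, $f$ has a unique root $z^*$. By (10), Theorem 1.0 applies at every starting point with $K=0$.

Denote the iterates by $z^k$. Let $J_k$ be the diagonal matrix indicating the positive coordinates of $z^k$, and let
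$$W_k=\{i:(J_kz^*)_i\ne(z_i^*)^+\}.$$
If $i\in W_k$, then $|z_i^k-z_i^*|\ge|z_i^*|>0$. Also
$$(I-BJ_k)(z^{k+1}-z^*)=B\big(J_kz^*-(z^*)^+\big).$$
Thus $z^{k+1}=z^*$ if $W_k$ is empty.

Otherwise choose $i\in W_k$ with $\delta=|z_i^*|$ largest. Then $\|z^{k+1}-z^*\|\le V\delta/(1-V)$. Since $f$ is $2$-Lipschitz, the next step has length at most $2V\delta/(1-V)^2$. Theorem 1.0, started at $z^{k+1}$, gives
$$\|z^{k+p}-z^*\|\le\frac{2V^p\delta}{(1-V)^3}<\delta\qquad(p\ge T).$$
Hence $i\notin W_{k+p}$ for all $p\ge T$. The indices chosen at times $0,T,2T,\dots$ are therefore distinct, and $W_{jT}$ is empty for some $j\le N$. ∎

## Bibliography 6.0

J. G. Barrios, J. Y. Bello Cruz, O. P. Ferreira and S. Z. Németh. A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming. J. Comput. Appl. Math. 301 (2016).

I. Ben Gharbia and J. Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. Math. Program. 134 (2012).

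R. Cibulka, A. L. Dontchev, J. Preininger, T. Roubal and V. Veliov. Kantorovich-type theorems for generalized equations. J. Convex Anal. 25 (2018).

Lj. B. Ćirić. A generalization of Banach's contraction principle. Proc. Amer. Math. Soc. 45 (1974).

A. A. Goldstein. How good are global Newton methods? Part 2. Report NPS-53-88-010, Naval Postgraduate School (1988).

W. B. Gragg and R. A. Tapia. Optimal error bounds for the Newton–Kantorovich theorem. SIAM J. Numer. Anal. 11 (1974).

T. D. Hansen, P. B. Miltersen and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. J. ACM 60 (2013).

M. Hintermüller, K. Ito and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. 13 (2002).

K. Ito and K. Kunisch. Convergence of the primal-dual active set strategy for diagonally dominant systems. SIAM J. Control Optim. 46 (2007).

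J. M. Ortega and W. C. Rheinboldt. Iterative Solution of Nonlinear Equations in Several Variables. Academic Press (1970).

L. Qi and J. Sun. A nonsmooth version of Newton's method. Math. Program. 58 (1993).

T. Roubal. On semilocal convergence of a semismooth\* Newton method. arXiv:2611.32177 (2026).

Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Math. Oper. Res. 36 (2011).

P. P. Zabrejko and D. F. Nguen. The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates. Numer. Funct. Anal. Optim. 9 (1987).
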